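# On the limits of automatic knowledge validation for Bayesian knowledge bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge validation corrects a knowledge base until it agrees with test cases supplied by experts. For Bayesian Knowledge Bases (BKBs), deciding whether all test cases can be satisfied together is NP-complete. We ask what fraction can be guaranteed when they can. Suppose that every variable has a fixed set of $d$ values and every test case has at most $k$ items of evidence. We give a polynomial-time algorithm that satisfies a fraction $(1-1/d)^k$ of any consistent set. For every $\varepsilon>0$ and all sufficiently large $d$, we prove it NP-hard to distinguish consistent sets from sets of which no BKB, of any structure or size, satisfies more than $(1-1/d)^k+\varepsilon$, whenever this bound is below 1. For binary variables, the best guarantee of a polynomial-time method whose output can be evaluated in polynomial time is $1/2+2^{-\Theta(k)}$, unless P = NP.

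We also study the structural cost of resolving thrashing. Unless NP = ZPP, a polynomial-time method that always satisfies more than a fraction $1/d+\varepsilon$ of $n$ consistent test cases, with $O(\log n)$ items of evidence each, must sometimes return a BKB of size $\Omega(n/\log n)$. This happens even when reweighting the given BKB, of size at most $n^{0.01}$, would satisfy them all.

*Keywords:* Bayesian knowledge bases; Knowledge validation; Most probable explanation; Thrashing; Hardness of approximation

## 1. Introduction

A newly acquired knowledge base cannot be trusted until it has been checked against the judgement of experts. In validation, the experts supply test cases, each consisting of some evidence and an expected answer, and a tool corrects the knowledge base accordingly. The natural measure of such a tool is the fraction of test cases satisfied when it stops.

We study this measure for Bayesian Knowledge Bases [19], a rule-based generalization of Bayesian networks in which answers are read from the most probable explanation of the evidence. Santos and Dinh [18] put BKB validation on a formal footing. They characterized the *consistent* test case sets, those that some BKB satisfies, and proved that recognizing them is NP-complete. They also gave a method that satisfies every test case, provided that a witness of consistency is known and the BKB contains suitable inferences. That method may add one rule per test case in order to avoid *thrashing*, the situation in which no weights on the given structure satisfy all the test cases.

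Two questions remain. First, what fraction of a consistent set can be validated efficiently when no witness is known? NP-completeness does not exclude 99%. Second, can thrashing be resolved with a structural change close to the smallest possible? Santos and Dinh suspected that finding the exact minimum is intractable.

For the first question, let the variables have $d$ values each and the evidence at most $k$ items. We prove the following bounds, where $\delta>0$ is an absolute constant.

| Domain size | Guaranteed by an algorithm | NP-hard to exceed |
|---|---|---|
| $d\ge d_0(\varepsilon)$ | $(1-1/d)^k$ | $(1-1/d)^k+\varepsilon$ |
| every $d\ge2$ | $1/d+d^{-2}2^{-8k/d}$ | $1/d+7e^{-\delta k/d}$ |

The last column applies to methods whose output can be evaluated in polynomial time. They may build any structure and add hidden variables, but they may not add values to the given variables. The bounds hold even if a naive Bayes model with a constant number of classes satisfies every test case.

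For the second question, we show under randomized reductions that one cannot tell whether no structural change is needed or whether size $\Omega(n/\log n)$ is needed just to beat guessing by a constant on $n$ test cases.

The main obstacle is that a knowledge base answers each query from a different explanation. An unrestricted one can try to dedicate an explanation to every test case, so the usual analysis of a single assignment does not apply. Our main tools are two exchange lemmas that limit this kind of memorization.

Section 2 gives background and Section 3 formalizes validation. Section 4 presents the algorithms. Section 5 treats the hardness of approximate consistency, and Section 6 treats thrashing. Related work and conclusions follow in Sections 7 and 8. The proofs are in the Appendix.

## 2. Background

### 2.1. Representing knowledge with BKBs

The domain consists of $N$ variables with values in $[d]=\{1,\dots,d\}$, where $d\ge2$. An *I-node* is an assignment $X=x$. A *state* is a set of I-nodes with at most one for each variable, and it is *complete* if it has exactly one for each. Two states are *mutually exclusive* if their union is not a state.

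A BKB [18,19] is a finite set of rules, or *S-nodes*, of the form Tail ⇒ Head. The tail is a state, the head is an I-node, and each rule has a weight in $[0,1]$. Distinct rules with the same head have mutually exclusive tails. Rules with pairwise compatible tails whose heads are different values of one variable have total weight at most 1. The *correlation-graph* links each tail to its S-node and each S-node to its head. Its number of nodes and links is the *size* of the BKB. We allow a BKB to have additional variables with arbitrary finite value sets.

A *complete inference* consists of a complete state of all the BKB's variables and one rule supporting each of its I-nodes, such that all tails lie in the state and the resulting subgraph is acyclic. Its probability is the product of the weights of its rules.

The *naive Bayes structure with $L$ classes* has one additional variable $H$, the rules $\emptyset\Rightarrow H=l$ for $l\in[L]$, and the rules $\{H=l\}\Rightarrow X=x$ for all domain I-nodes. It *stores* complete states $\omega_1,\dots,\omega_L$ if the first kind of rule has positive weight, and the second kind has weight 1 when $(X=x)\in\omega_l$ and weight 0 otherwise.

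### 2.2. Label cover

Let $\Gamma$ be a graph whose edges have been given orientations, and let $\ell\ge1$. A *left vertex* $u$ is an $\ell$-tuple of edges. Its $2^\ell$ *neighbours* are the *right vertices* $v$ obtained by choosing one endpoint of each edge.

A *label* of $u$ gives each of its $\ell$ edges an ordered pair of distinct colours from $[3]$. Thus the label set $\Sigma$ has $6^\ell$ elements. The map $\pi_{uv}:\Sigma\to[3]^\ell$ reads off the colours of the chosen endpoints. With $u$ uniform and $v$ a uniform neighbour of $u$, the *value* of a labelling $\lambda$ of the left vertices is
$$\mathbb E_v\max_y\Pr[\pi_{uv}(\lambda(u))=y\mid v].$$

**Theorem 2.1** [16,17]. *For every $\eta>0$ there is an $\ell$ for which it is NP-hard to distinguish 3-colourable graphs from graphs on which every labelling has value at most $\eta$.*

This is Petrank's gap theorem for 3-colouring followed by Raz's parallel repetition theorem.

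## 3. BKB validation

A *test case* $t$ consists of a state $Evi(t)$ and an I-node $Ans(t)$ compatible with it. A complete inference containing $Evi(t)$ is *correct* if it contains $Ans(t)$, and *incorrect* otherwise. As in [18], a BKB *satisfies* $t$ if some correct inference is more probable than every incorrect one. A set $T$ is *consistent* if some BKB satisfies all its members.

Our negative results use just one property of this kind of reasoning: an explanation does not change when some of its own predictions are confirmed.

**Definition 3.1.** An *explainer* maps each state $e$ to a complete state $\theta(e)\supseteq e$ so that
$$e\subseteq e'\subseteq\theta(e)\quad\Longrightarrow\quad\theta(e')=\theta(e).$$
It *passes* $t$ if $Ans(t)\in\theta(Evi(t))$. We write $\mathrm{val}(T)$ for the largest fraction of $T$ passed by an explainer.

Every linear order on complete states defines an explainer, which returns the first complete state containing $e$.

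**Lemma 3.1.**

(a) *For every BKB there is a linear order whose explainer passes every test case that the BKB satisfies. This remains true for arbitrary nonnegative weights.*

(b) *If a distribution $P$ gives positive probability to every evidence in $T$, then the average of $P(Ans(t)\mid Evi(t))$ over $T$ is at most $\mathrm{val}(T)$.*

**Definition 3.2.** A set $T$ is *$L$-simple* if there are complete states $\omega_1,\dots,\omega_L$ such that, for every $t\in T$, some $\omega_l$ contains $Evi(t)$, and every such $\omega_l$ also contains $Ans(t)$.

A naive Bayes structure storing these states satisfies $T$. With normalized priors, it gives every expected answer conditional probability 1.

## 4. Validation with a guaranteed fraction of test cases

Our first algorithm reserves a default value for each variable and gives up the test cases whose evidence mentions a default. The remaining test cases behave like Horn rules, so the consistency procedure of Goldszmidt and Pearl [10] applies to them.

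**Algorithm 1** (validation by default values)

*Input:* A consistent set $T$ with evidence of size at most $k$.

1. Choose a default value for each variable so that the set $Q$ of test cases with no default I-node in their evidence has size at least $(1-1/d)^k|T|$.
2. While $Q\ne\emptyset$:
   - (a) For $t\in Q$, let $cl(t)$ be the closure of $Evi(t)$ under the implications $Evi(t')\Rightarrow Ans(t')$, $t'\in Q$. Pick a $t$ for which $cl(t)$ is a state.
   - (b) Complete $cl(t)$ with default values and append the result to a list.
   - (c) Delete from $Q$ every test case whose evidence lies in this complete state.
3. Return a naive Bayes BKB storing the list, with strictly decreasing priors.

**Theorem 4.1.** *Algorithm 1 can be carried out in polynomial time, and its output satisfies at least a fraction $(1-1/d)^k$ of $T$.*

When $k$ is large, this falls below the fraction $1/d$ obtained by guessing. Guessing can still be beaten.

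**Theorem 4.2.** *Given a consistent set $T$ with evidence of size at most $k$, one can construct in time $2^k\,\mathrm{poly}(|T|,N,d)$ a BKB that satisfies at least a fraction $1/d+d^{-2}2^{-8k/d}$ of $T$. Reasoning with this BKB takes polynomial time.*

**Remark.** As in [18], the value sets of the domain variables are fixed, and this is essential. If a fictitious value could be added to every variable, Algorithm 1 could use it as the default and give up nothing. Its explanations would then assign values that do not exist in the domain.

## 5. Approximate consistency of test case sets

For $s<1$, we say that $(d,k,s)$ is *hard* if there is a constant $L$ for which it is NP-hard to distinguish $L$-simple sets from sets with $\mathrm{val}(T)\le s$. Here $T$ ranges over test case sets on $d$-valued variables with evidence of size at most $k$.

**Theorem 5.1.** *In each of the following cases, $(d,k,s)$ is hard whenever $s<1$:*

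(a) *$s=(1-1/d)^k+\varepsilon$, where $\varepsilon>0$ and $d\ge d_0(\varepsilon)$;*

(b) *$s=1/d+7e^{-\delta k/d}$, where $d\ge2$ and $\delta>0$ is an absolute constant.*

Consider a polynomial-time validation method whose output can be run on the test cases in polynomial time. If it satisfied more than a fraction $s$ of every consistent set, counting its successes would distinguish the two cases. So no such method exists unless P = NP.

### 5.1. Two exchange lemmas

Fix an explainer $\theta$ and a finite set of states, called *blocks*, such that every complete state contains exactly a fraction $1/q$ of the blocks.

**Definition 5.1.** Let $0<\rho\le1$. A *score with decay $\rho$* assigns a number $f(\omega,S)\in[0,1]$ to each complete state $\omega$ and finite multiset $S$ of blocks, subject to the following condition. For all $\omega$, $S$ and $i\ge1$, if $b_1,\dots,b_i$ are independent uniform blocks among those contained in $\omega$, then
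$$\mathbb E\,f(\omega,S+\{b_1,\dots,b_i\})\le\rho^i.$$

Informally, an explanation scores badly on blocks that it contains only by coincidence.

Let $f^1,f^2,\dots$ be scores with decay $\rho$, and let $0<\gamma<1$. Draw $m$ independent uniform blocks, and call each one *active* independently with probability $1-\gamma$. Put
$$p_m=\mathbb E\,f^m\big(\theta(\text{union of all } m \text{ blocks}),\ \text{active blocks}\big),$$
where the score counts as 0 if the union is not a state.

**Lemma 5.2.** *For integers $r>j_0\ge1$,*
$$\sum_{j=0}^{j_0}\binom rj q^{-j}p_{r-j}\ \le\ 1+(\gamma+\gamma^{-j_0}\rho)(j_0+2)e^{r/q}.$$

The sequence $p_m=(1-1/q)^m$ would make the full binomial sum equal to 1. This is why the lemma matches Algorithm 1. The second lemma loses a constant in the exponent, but gives exponential decay with a fixed $\rho$.

**Lemma 5.3.** *Let $\gamma=1/2$, $\rho\le2^{-16}$ and $m=g(16q-1)$, where $g$ and $q$ are positive integers. Then $p_m\le3e^{-g/16}$.*

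Both proofs enlarge the evidence by blocks that the explanation already predicts. If a different set of blocks can then be removed without changing the explanation, some of the original blocks can be treated as coincidences.

### 5.2. The reduction

Fix $d$, $k$, a rational $\gamma\in(0,1)$, and $\eta,\ell$ as in Theorem 2.1. Choose $\beta$ with $q=d^\beta\ge6^\ell$ and a surjection $\varphi:[d]^\beta\to\Sigma$. Let $W$ be a nonempty set of positive integers $m$ with $\beta m\le k$.

Take $k^3$ disjoint copies of the label cover instance of $\Gamma$. There are two kinds of variables.

- Each left vertex $u$ has a group $X_u$ of $\beta$ variables. A block is an assignment $X_u=x$ to one group.
- There is a variable $Y_{m,\mathbf v,h}$ for each $m\in W$, each tuple $\mathbf v=(v_1,\dots,v_a)$ of right vertices with $0\le a\le m$, and each function $h:([3]^\ell)^a\to[d]$.

A random test case is generated as follows.

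1. Choose $m\in W$ uniformly. Choose $m$ uniform blocks, conditioned on lying in distinct copies. Their union is the evidence.
2. Make each block active independently with probability $1-\gamma$. List the active blocks in random order as $X_{u_1}=x_1,\dots,X_{u_a}=x_a$.
3. Choose a uniform neighbour $v_i$ of each $u_i$, and put $y_i=\pi_{u_iv_i}(\varphi(x_i))$.
4. Choose $h$ uniformly. The expected answer is $Y_{m,\mathbf v,h}=h(y_1,\dots,y_a)$.

**Lemma 5.4.** *For fixed parameters, this distribution can be converted in polynomial time into a set $T$ of distinct test cases with the following properties.*

(a) *If $\Gamma$ is 3-colourable, then $T$ is $L$-simple for a constant $L$.*

(b) *If every labelling has value at most $\eta$, then*
$$\mathrm{val}(T)\le\frac1d+\Big(1+\frac1k\Big)\frac1{|W|}\sum_{m\in W}p_m,$$
*where the $p_m$ arise from some explainer and scores with decay $\sqrt\eta$.*

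Theorem 5.1 follows from these three lemmas by a choice of parameters.

### 5.3. Tuning conditional probabilities

Theorem 5.1 also limits the simultaneous tuning of several conditional probabilities, a task raised in [18, Section 7].

**Corollary 5.5.** *For every $\varepsilon\in(0,1/4)$, given targets $P(Ans(t)\mid Evi(t))=1$ over binary variables, it is NP-hard to distinguish the following cases:*

- *a naive Bayes distribution with a constant number of classes meets all targets exactly;*
- *every distribution for which these probabilities are defined has mean squared error at least $1/4-\varepsilon$.*

To see this, take $k$ large in Theorem 5.1(b). In the second case, Lemma 3.1(b) bounds the mean conditional probability by $1/2+\varepsilon$. By convexity, the mean squared error is at least $(1/2-\varepsilon)^2\ge1/4-\varepsilon$. The constant $1/4$ is optimal, because the uniform distribution has error at most $1/4$.

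## 6. Thrashing in BKB validation

The preceding results depend on consistency being hard to recognize. We now make consistency evident by requiring pairwise mutually exclusive evidence. Any choice of complete states containing $Evi(t)\cup\{Ans(t)\}$ then shows that $T$ is $|T|$-simple.

### 6.1. Detecting thrashing

**Theorem 6.1.** *Fix $d\ge2$, $0<\varepsilon<1-1/d$ and $0<\xi<1$. There are a constant $c>0$ and a randomized polynomial-time reduction from SAT with the following properties. It outputs $n$ test cases with pairwise mutually exclusive evidence of size $O(\log n)$, and a BKB $K$ with naive Bayes structure and size at most $n^\xi$.*

(a) *If the formula is satisfiable, some reweighting of $K$ satisfies all the test cases.*

(b) *Otherwise, with probability at least $1/2$, no BKB of size at most $cn/\log n$ satisfies more than a fraction $1/d+\varepsilon$ of them.*

The reduction samples test cases from Theorem 5.1 and adds a serial number to the evidence of each. A small BKB cannot remember which test case received which number. Since weights are real numbers, proving this requires the following count.

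**Lemma 6.2.** *Fix the correlation-graph of a BKB with $\sigma$ S-nodes, and a set $U$ of test cases. There is a family of at most $(|U|+1)^\sigma$ positive weight functions with the following property. For every nonnegative weight function $w$, some member of the family satisfies all the test cases in $U$ that $w$ satisfies.*

### 6.2. Resolving thrashing

**Corollary 6.3.** *Let $d,\varepsilon,\xi,c$ be as in Theorem 6.1. Unless NP = ZPP, no polynomial-time algorithm, given a BKB $K$ and $n$ test cases with pairwise mutually exclusive evidence of size $O(\log n)$, has both of these properties:*

(i) *it always returns a BKB satisfying more than a fraction $1/d+\varepsilon$ of the test cases;*

(ii) *its output has size at most $cn/\log n$ whenever $n$ is sufficiently large, $K$ has size at most $n^\xi$, and thrashing does not occur.*

Indeed, accepting exactly when the output is small would place SAT in coRP, which implies NP = ZPP. The output is never evaluated, so the corollary also covers BKBs with intractable reasoning.

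The bound is tight up to logarithmic factors for these instances. Give each answer variable a decision tree that reads the serial number and returns the expected answer. This satisfies everything with size $O(n\log^2 n)$.

## 7. Related work

Theorem 5.1 strengthens the NP-hardness of consistency in [18]. That notion is closely related to the consistency of conditionals studied by Adams [1] and by Goldszmidt and Pearl [10]. The explainer axiom is a form of cautious monotony [14].

Several hardness results concern a prescribed model. Valtorta and Loveland [20] show that synthesizing and refining network parameters can be intractable, even if only a percentage of the cases must be matched. Greiner, Grove and Schuurmans [12, Theorem 6] show that the squared error of a given Bayesian network structure on conditional queries cannot be minimized within some small additive constant. Corollary 5.5 gives the optimal constant for queries about one binary variable, and its lower bound holds for every structure. Hardness of parameter tuning and of logical theory revision is studied in [15] and [11].

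The closest result that is independent of structure is due to Kilian and Naor [13]. They obtain a constant gap for the consistency of unconditional pairwise statistics. Recent work treats exact probabilistic satisfiability [3] and exact compatibility of succinct conditionals [6].

There are barriers to proving NP-hardness of learning by arbitrary predictors [2]. They do not conflict with our results: a lookup table can answer all our test cases, but it need not be an explainer.

Several ingredients of our proofs are borrowed.

- Covering all local views by symmetric copies of one proof comes from the use of zero knowledge in hardness of approximation [7,13].
- Hashing a long answer into one symbol is a standard list-decoding step in the spirit of [9].
- Double counting removable constraints goes back to Clarkson and Shor [5] and to Gärtner and Welzl [8]. Our exchange lemmas combine such counts with decaying scores.
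- Lemma 6.2 adapts Chow's argument for threshold functions [4].

## 8. Conclusion

For large fixed value sets, and unless P = NP, the fraction $(1-1/d)^k$ is essentially the best guarantee for efficient validation with efficiently evaluable output. For binary variables, the best advantage over guessing decays exponentially with the amount of evidence. Even when consistency is evident, a polynomial-time method sometimes needs almost as much structure as memorizing the test cases, unless NP = ZPP.

These are worst-case results, and the constants in our reductions are large. We have not determined the exact rate of decay for binary variables.

## Appendix A

### A.1. Proof of Lemma 3.1

(a) Give each complete domain state the largest probability of a complete inference extending it, or $-1$ if there is none. Order the states by decreasing value, breaking ties arbitrarily. If $t$ is satisfied, some state containing $Evi(t)$ and $Ans(t)$ has a strictly larger value than every state containing $Evi(t)$ but not $Ans(t)$. Hence the explainer passes $t$.

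(b) Draw the complete states of positive probability one at a time without replacement, with probabilities proportional to $P$. Put the other states last. The first state containing $Evi(t)$ has distribution $P(\cdot\mid Evi(t))$. So the stated average equals the expected fraction of $T$ passed by a random explainer. □

### A.2. Proof of Theorem 4.1

With uniform random defaults, each test case lies in $Q$ with probability at least $(1-1/d)^k$. Given some of the defaults, this probability is 0 or a power of $1-1/d$. Step 1 can therefore be done by conditional expectations.

By consistency and Lemma 3.1, some linear order passes all of $T$. At any iteration, let $\omega^*$ be its first state that contains $Evi(t)$ for some $t\in Q$. Whenever $t'\in Q$ has $Evi(t')\subseteq\omega^*$, the state $\omega^*$ is the first to contain that evidence, so $Ans(t')\in\omega^*$. Thus $cl(t)\subseteq\omega^*$, and step 2(a) succeeds. Each iteration deletes at least the chosen test case.

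Let $\omega$ be the appended state, built from $cl(t)$, and let $t'$ be deleted in that iteration. Its evidence has no default I-node, so it lies in $cl(t)$. Hence $Ans(t')\in\omega$. No earlier state of the list contains $Evi(t')$, so the output satisfies $t'$. □

### A.3. Proof of Theorem 4.2

The BKB below has an inference for every complete state. It therefore satisfies every test case whose answer belongs to its evidence, and we may assume there are none.

Independently, make each variable a *leaf* with probability $1/d$. Otherwise make it a *root* with a uniform default value. Let $D(e)$ be the set of I-nodes of $e$ that give a root a non-default value. Each I-node of $e$ lies in $D(e)$ independently with probability $p=(1-1/d)^2$.

Let $\mathbf 1_a\in\mathbb R^d$ be the $a$th unit vector and $\mathbf 1$ the all-ones vector. If $T$ has a test case with evidence $e$ and answer $Y=a$, put $z_Y(e)=\mathbf 1_a-\mathbf 1/d$. Otherwise put $z_Y(e)=0$. This is well defined by consistency. For states $D$, define
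$$s_Y(D)=\sum_{e\supseteq D}(1-p)^{|e\setminus D|}z_Y(e),$$
and let $a_Y(D)$ index a largest coordinate of $s_Y(D)$. The coordinates sum to zero, so this coordinate is at least $\|s_Y(D)\|_1/(2d-2)$.

Given evidence $e$, answer a root with its default and a leaf $Y$ with $a_Y(D(e))$. The expected number of correct answers exceeds $|T|/d$ by
$$\frac1d\sum_{Y,D}p^{|D|}\max_a s_Y(D)_a\ \ge\ \frac1{d(2d-2)}\sum_{Y,D}p^{|D|}\|s_Y(D)\|_1.\tag{1}$$

The binomial theorem gives the inversion $z_Y(e)=\sum_{D\supseteq e}(p-1)^{|D\setminus e|}s_Y(D)$. Since $2-p\le1/p$ and $s_Y(D)=0$ for $|D|>k$,
$$\frac{2d-2}{d}|T|=\sum_{Y,e}\|z_Y(e)\|_1\le\sum_{Y,D}(2-p)^{|D|}\|s_Y(D)\|_1\le p^{-2k}\sum_{Y,D}p^{|D|}\|s_Y(D)\|_1.$$
So (1) is at least $|T|p^{2k}/d^2$. This is at least $|T|d^{-2}2^{-8k/d}$, because $1-1/d\ge4^{-1/d}$. The roles and defaults can be fixed by conditional expectations, summing over at most $2^k$ subsets for each test case.

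It remains to realize these answers by a BKB. Give each root rules with empty tails, with weight $(2^N+1)/(2^N+d)$ for its default and $1/(2^N+d)$ for each other value.

Let $Z$ be the set of assignments to all roots obtained by completing the sets $D(Evi(t))$ with defaults, and fix an order of the roots. The tails of the leaf rules are the members of $Z$ and the minimal prefixes that begin no member of $Z$. These polynomially many tails are mutually exclusive and exhaustive. For each tail and each leaf $Y$, give one value weight $2/(d+1)$ and the others $1/(d+1)$. At the tail obtained from $D$, the preferred value is $a_Y(D)$.

The product of the leaf weights varies by a factor of at most $2^N$. Hence, for any evidence, the unique best inference gives unobserved roots their defaults and unobserved leaves their preferred values. □

### A.4. Proof of Lemma 5.2

Let $\mathbf b=(b_1,\dots,b_r)$ be independent uniform blocks. Let $A\subseteq[r]$ contain each index independently with probability $1-\gamma$.

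Call $J\subseteq[r]$ *removable* if $e_J=\bigcup_{i\notin J}b_i$ is a state and $\theta(e_J)$ contains every $b_i$ with $i\in J$. Let $\mathcal R=\mathcal R(\mathbf b)$ be the family of removable sets. By the explainer axiom, $\mathcal R$ is closed under subsets, and $\theta(e_J)=\theta(e_\emptyset)$ for all $J\in\mathcal R$.

Write $f^m_A=f^m(\theta(e_\emptyset),\{b_i:i\in A\})$, or 0 if $e_\emptyset$ is not a state. Fix the blocks outside $J$ and suppose that their union is a state. Then $J$ is removable with probability $q^{-|J|}$. Given that it is, the blocks in $J$ are independent and uniform among those contained in the fixed state $\theta(e_J)$. Therefore
$$\Pr[J\in\mathcal R]\le q^{-|J|},\tag{2}$$
$$\mathbb E\big[1_{J\in\mathcal R}\,f_A^{r-|J|}\ \big|\ A\cap J=\emptyset\big]=q^{-|J|}p_{r-|J|},\tag{3}$$
$$\mathbb E_{\mathbf b}\big[1_{J\in\mathcal R}\,f^m_A\big]\le q^{-|J|}\rho^{|A\cap J|}\quad\text{for every fixed }A\text{ and }m.\tag{4}$$

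Fix $j\le j_0$ and let $\mathcal R_j$ consist of the removable sets of size $j$. For $|J|=j$ and any $F\subseteq[r]$, define the functions of $\mathbf b$
$$\bar f_J=\mathbb E_A[f_A^{r-j}\mid A\cap J=\emptyset],\qquad \hat f_F=\mathbb E_A[f_A^{r-j}\,1_{A\cap F\ne\emptyset}].$$
Suppose $F\not\subseteq J$. Given $A\cap J=\emptyset$, an event of probability $\gamma^j$, the set $A$ misses $F$ with probability at most $\gamma$. Hence
$$\bar f_J\le\gamma+\gamma^{-j}\hat f_F.\tag{5}$$

Let $V$ be the union of all removable sets. We give each $J\in\mathcal R_j\setminus\{V\}$ a removable partner $F\not\subseteq J$.

- If $|\mathcal R_j|\ge2$, take the successor of $J$ in a cyclic ordering of $\mathcal R_j$.
- If $\mathcal R_j=\{J\}$, take a singleton in $V\setminus J$. It is removable because $\mathcal R$ is closed under subsets.

The partner map is injective and takes values in $\mathcal R_j\cup\mathcal R_1$. By (5), (2) and (4),
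$$\mathbb E\sum_{J\in\mathcal R_j\setminus\{V\}}\bar f_J\le\mathbb E\sum_{F\in\mathcal R_j\cup\mathcal R_1}(\gamma+\gamma^{-j}\hat f_F)\le(\gamma+\gamma^{-j}\rho)\Big(\binom rjq^{-j}+\frac rq\Big).$$

By (3), the left side of the lemma equals $\mathbb E\sum_{j\le j_0}\sum_{J\in\mathcal R_j}\bar f_J$. The set $V$ contributes at most 1 to this double sum. The remaining sets contribute at most
$$(\gamma+\gamma^{-j_0}\rho)\big(e^{r/q}+(j_0+1)r/q\big)\le(\gamma+\gamma^{-j_0}\rho)(j_0+2)e^{r/q}.\qquad\square$$

### A.5. Proof of Lemma 5.3

Use the notation of A.4 with $r=16qg$, so that $m=r-g$. Split $[r]$ into $g$ rows of length $16q$. A *transversal* is a set with one index in each row. Let $\mathcal N=\mathcal N(\mathbf b)$ be the family of removable transversals.

Define a measure $\nu$ on quadruples $(\mathbf b,F,J,A)$ with $F,J\in\mathcal N(\mathbf b)$ by
$$\nu(\mathbf b,F,J,A)=\frac{16^{-g}}{|\mathcal N|}\,\Pr[\mathbf b]\,\Pr[A\mid A\cap J=\emptyset].$$
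There are $(16q)^g$ transversals. By (2), the total mass is $16^{-g}\,\mathbb E|\mathcal N|\le1$. Summing over $F$ and using (3) gives $\int f_A^m\,d\nu=p_m$. We cover the quadruples by three cases.

*Case 1: $|F\cap J|\ge g/2$.* Fix a set $S$ of $\lceil g/2\rceil$ rows. Given $J$, a transversal $F\in\mathcal N$ that agrees with $J$ on $S$ is determined by its part outside $S$, and that part is removable. Let $C(\mathbf b)$ count the removable sets consisting of one index from each row outside $S$. By (2), $\mathbb E\,C\le16^{g-|S|}$. The mass on which $F$ and $J$ agree on $S$ is therefore at most
$$16^{-g}\,\mathbb E\,C\le16^{-|S|}\le4^{-g}.$$
There are at most $2^g$ choices of $S$, so this case has mass at most $2^{-g}$.

*Case 2: $|F\cap J|<g/2$ and $|A\cap F|\le g/8$.* Given $(\mathbf b,F,J)$, the number $|A\cap F|$ is binomial with $g'>g/2$ trials and success probability $1/2$. By Hoeffding's inequality, it is at most $g'/4$ with probability at most $e^{-g'/8}$. So this case has mass at most $e^{-g/16}$.

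*Case 3: $|A\cap F|>g/8$.* We have $\Pr[A\mid A\cap J=\emptyset]\le2^g\Pr[A]$. After this replacement, the sum over $J$ cancels the factor $1/|\mathcal N|$. By (4) applied to $F$, the integral of $f^m_A$ over this case is at most
$$2^g\,16^{-g}\,(16q)^g\,q^{-g}\rho^{g/8}\le2^{-g}.$$

Since scores are at most 1, we obtain $p_m\le2\cdot2^{-g}+e^{-g/16}\le3e^{-g/16}$. □

### A.6. Proof of Lemma 5.4

*Removing the probabilities.* There are polynomially many variables and possible test cases. Since the blocks lie in distinct copies, a test case determines its set of blocks, its ordered active blocks, $\mathbf v$ and $h$. Its probability is thus a rational constant depending on $(m,a)$, divided by $|E(\Gamma)|^{\ell m}$.

All test cases with the same answer variable $Y$ therefore have the same probability $\mu_Y/\Delta$, where $\mu_Y$ is an integer and $\Delta$ is a polynomially bounded common denominator. Replace $Y$ by $\mu_Y$ clones, and replace each of its test cases by one copy per clone. This is the set $T$.

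Given an explainer for $T$, keep only the best-performing clone of each $Y$. The restriction is again an explainer, and its probability of passing a random test case is at least the fraction of $T$ passed. Conversely, states witnessing simplicity extend to the clones. So it suffices to analyse the distribution.

*(a)* Fix a proper 3-colouring. For each copy, choose $\ell$ permutations of the colours and a right inverse $\psi$ of $\varphi$. The permuted colourings, one per coordinate, label all left and right vertices of that copy in agreement with every $\pi_{uv}$. Set $X_u=\psi(\text{label of }u)$, and set $Y_{m,\mathbf v,h}$ to the value of $h$ on the labels of $v_1,\dots,v_a$.

The number $L$ of complete states so obtained is bounded by a constant. Any of them that contains the evidence of a test case contains its answer.

The permutations of three colours act transitively on ordered pairs of distinct colours. So for a block $X_u=x$ we can choose permutations giving $u$ the label $\varphi(x)$, and a $\psi$ with $\psi(\varphi(x))=x$. The blocks of a test case lie in distinct copies, so these choices can be made simultaneously. Thus every evidence lies in one of the $L$ states.

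*(b)* For a complete state $\omega$ and given $m,\mathbf v$, put
$$\alpha(\mathbf y)=\Pr_h[\omega(Y_{m,\mathbf v,h})=h(\mathbf y)]-1/d.$$
The vector-valued functions $h\mapsto\mathbf 1_{h(\mathbf y)}-\mathbf 1/d$ have mean zero and are independent for different $\mathbf y$. Hence they are orthogonal in $L^2$, and their norms are at most 1. Their inner products with the unit-norm function $h\mapsto\mathbf 1_{\omega(Y_{m,\mathbf v,h})}$ are the numbers $\alpha(\mathbf y)$. Bessel's inequality gives
$$\sum_{\mathbf y}\alpha(\mathbf y)^2\le1.\tag{6}$$

For $m\in W$ and $|S|\le m$, let $f^m(\omega,S)$ be the expectation of $|\alpha(\mathbf y)|$ when $S$ is listed in random order and $\mathbf v,\mathbf y$ are generated as in step 3. In all other cases put $f^m(\omega,S)=0$.

We check the decay. A uniform block contained in $\omega$ has a uniform left vertex $u$ and encodes the label $\lambda(u)=\varphi(\omega(X_u))$. Put $M(v)=\max_y\Pr[\pi_{uv}(\lambda(u))=y\mid v]$. Averaging over the copies gives $\mathbb E\,M(v)\le\eta$.

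Suppose that $i$ of the blocks are drawn in this way. Condition on the order and on $\mathbf v$, which fixes the function $\alpha$. The coordinates of $\mathbf y$ belonging to the other blocks are then fixed, and the remaining $i$ coordinates are independent. So every value of $\mathbf y$ has probability at most the product of the $i$ corresponding numbers $M(v)$. By (6), the conditional expectation of $\alpha(\mathbf y)^2$ is at most this product.

These $i$ right vertices are independent, so $\mathbb E\,\alpha(\mathbf y)^2\le\eta^i$. By Cauchy–Schwarz, $f^m$ has decay $\sqrt\eta$.

An explainer passes a random test case with probability $1/d+\mathbb E\,\alpha(\mathbf y)$, where $\omega$ is its explanation of the evidence. Independent blocks lie in distinct copies with probability at least $1-1/(2k)$. Conditioning on this event increases the expectation of a nonnegative score by a factor of at most $1+1/k$. This proves (b). □

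### A.7. Proof of Theorem 5.1

*(a)* Let $0<\zeta<\min(\varepsilon,1/2)$. All constants in $O(\zeta)$ below are absolute. Choose, in this order:

- an integer $\Lambda$ with $e^{-\Lambda}\le\zeta$;
- $j_0\ge1$ with $\sum_{j\le j_0}x^j/j!\ge(1-\zeta)e^x$ on $[0,\Lambda]$, and $w_0=\lceil j_0/\zeta\rceil$;
- a rational $\gamma$, and then $\rho$, with $(\gamma+\gamma^{-j_0}\rho)(j_0+2)e^{\Lambda+1}\le\zeta$;
- $\ell$ from Theorem 2.1 for $\eta=\rho^2$;
- $d_0\ge\max(6^\ell,\,2w_0/\zeta,\,\Lambda/\zeta)$.

Let $d\ge d_0$. If $k<\zeta d$, then $s\ge1$ and there is nothing to prove. Suppose $\zeta d\le k\le\Lambda d$, so that $k\ge2w_0$. Use the reduction with $\beta=1$, $q=d$ and $W=\{k-w_0+1,\dots,k\}$. For $m\in W$,
$$\sum_{j\le j_0}\binom{m+j}{j}d^{-j}\ge\sum_{j\le j_0}\frac{(m/d)^j}{j!}\ge(1-\zeta)e^{k/d-\zeta}.$$

Sum Lemma 5.2 over $r=k-w_0+1,\dots,k+j_0$. These values satisfy $r>j_0$ and $r/d\le\Lambda+1$. Every pair $(m,j)$ with $m\in W$ and $j\le j_0$ occurs, with $r=m+j$. Hence
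$$(1-\zeta)e^{k/d-\zeta}\sum_{m\in W}p_m\le(w_0+j_0)(1+\zeta)\le w_0(1+\zeta)^2.$$

The average of $p_m$ over $W$ is thus at most $e^{-k/d}+O(\zeta)$. Also $1/d\le\zeta$, $1/k\le\zeta$ and $e^{-k/d}-(1-1/d)^k\le k/(2d^2)\le\zeta$. In the negative case, Lemma 5.4 now gives
$$\mathrm{val}(T)\le(1-1/d)^k+O(\zeta).$$

For $k>\Lambda d$, use the instances for evidence size $\Lambda d$, whose value in the negative case is $O(\zeta)$. Taking $\zeta$ to be a sufficiently small multiple of $\varepsilon$ proves (a).

*(b)* Take $\eta=2^{-32}$ and $\gamma=1/2$, so that $\ell$ is an absolute constant. Let $\beta$ be least with $q=d^\beta\ge6^\ell$. Then $\beta\le3\ell$ and $q\le6^\ell d$. Hence $16\beta q\le C_0d$, where $C_0=48\ell\,6^\ell$.

Put $\delta=1/(16C_0)$ and $g=\lfloor k/(C_0d)\rfloor$. If $g=0$, then $s>1$. Otherwise take $W=\{g(16q-1)\}$. In the negative case, Lemmas 5.3 and 5.4 give
$$\mathrm{val}(T)\le1/d+6e^{-g/16}\le1/d+7e^{-\delta k/d}.\qquad\square$$

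### A.8. Proof of Lemma 6.2

Call a positive weight function *generic* if distinct sets of S-nodes have distinct products. Satisfaction is defined by strict inequalities. So every nonnegative $w$ can be perturbed to a generic function without losing a satisfied test case.

Discard the test cases whose evidence lies in no complete inference, since they are never satisfied. For generic $w$, let $\tau_t(w)$ be the unique most probable complete inference containing $Evi(t)$. Record, for each S-node, the number of $t$ for which $\tau_t(w)$ uses it. There are at most $(|U|+1)^\sigma$ such records.

Let $P_w$ denote probability under $w$. If generic $w$ and $w'$ have the same record, then
$$\prod_tP_w(\tau_t(w'))=\prod_tP_w(\tau_t(w)).$$
Each factor on the left is positive and at most the corresponding factor on the right. So all corresponding factors are equal, and genericity gives $\tau_t(w')=\tau_t(w)$ for every $t$. Thus $w$ and $w'$ satisfy the same test cases. It suffices to keep one generic function for each record that occurs. □

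### A.9. Proof of Theorem 6.1

Theorem 5.1(b), with a large constant $k$, maps the formula to a set $T_0$. This set is $L$-simple if the formula is satisfiable, and otherwise $\mathrm{val}(T_0)\le1/d+\varepsilon/2$.

Add $\lceil\log_d n\rceil$ new domain variables, and let $z_1,\dots,z_n$ be distinct assignments to all of them. Let $K$ be the naive Bayes structure with $L$ classes on all the variables, with uniform weights. Choose $n\ge|T_0|$ polynomially large, so that $K$ has size at most $n^\xi$.

For each $i\in[n]$, draw $t_i\in T_0$ independently and uniformly, and add $z_i$ to its evidence. These are the output test cases. Their evidence sets are pairwise mutually exclusive.

*(a)* Store the $L$ witnessing states on the old variables, and give every rule for a new variable weight $1/d$. Every test case then has a correct inference of positive probability, while all its incorrect inferences have probability 0.

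*(b)* Fix the correlation-graph of a BKB and nonnegative weights, and let $\theta$ be the explainer from Lemma 3.1(a). For each $i$, the map $e\mapsto\theta(e\cup z_i)$, restricted to the old variables, is an explainer. So the $i$th test case is satisfied with probability at most $1/d+\varepsilon/2$, independently for different $i$. By Hoeffding's inequality, more than a fraction $1/d+\varepsilon$ is satisfied with probability at most $e^{-\varepsilon^2n/2}$.

For $\sigma\le n$, there are $n^{O(\sigma)}$ correlation-graphs of size at most $\sigma$, up to renaming additional variables and their values. Let $U$ consist of all members of $T_0$ combined with all serial numbers, so that $|U|\le n^2$. By Lemma 6.2, it suffices to consider $(n^2+1)^\sigma$ weight functions for each graph. These do not depend on the random choices.

The probability that some BKB of size at most $\sigma$ exceeds the fraction $1/d+\varepsilon$ is therefore at most $n^{O(\sigma)}e^{-\varepsilon^2n/2}$. For $\sigma=\lfloor cn/\log n\rfloor$, with $c$ sufficiently small and $n$ sufficiently large, this is below $1/2$. □

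## References

[1] E.W. Adams, *The Logic of Conditionals*, Reidel, 1975.

[2] B. Applebaum, B. Barak, D. Xiao, On basing lower-bounds for learning on worst-case assumptions, in: Proc. FOCS, 2008.

[3] M. Bläser, J. Dörfler, M. Liśkiewicz, B. van der Zander, Probabilistic and causal satisfiability: constraining the model, in: Proc. ICALP, 2025.

[4] C.K. Chow, On the characterization of threshold functions, in: Proc. Symposium on Switching Circuit Theory and Logical Design, 1961.

[5] K.L. Clarkson, P.W. Shor, Applications of random sampling in computational geometry, II, Discrete & Computational Geometry 4 (1989).

[6] G. Emerson, On the complexity of the compatibility problem for succinctly encoded conditional distributions, arXiv:2608.31120, 2026.

[7] U. Feige, J. Kilian, Zero knowledge and the chromatic number, Journal of Computer and System Sciences 57 (1998).

[8] B. Gärtner, E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, Discrete & Computational Geometry 25 (2001).

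[9] O. Goldreich, L.A. Levin, A hard-core predicate for all one-way functions, in: Proc. STOC, 1989.

[10] M. Goldszmidt, J. Pearl, On the consistency of defeasible databases, Artificial Intelligence 52 (1991).

[11] R. Greiner, The complexity of theory revision, Artificial Intelligence 107 (1999).

[12] R. Greiner, A.J. Grove, D. Schuurmans, Learning Bayesian nets that perform well, in: Proc. UAI, 1997.

[13] J. Kilian, M. Naor, On the complexity of statistical reasoning, in: Proc. Israel Symposium on Theory of Computing and Systems, 1995.

[14] S. Kraus, D. Lehmann, M. Magidor, Nonmonotonic reasoning, preferential models and cumulative logics, Artificial Intelligence 44 (1990).

[15] J. Kwisthout, L.C. van der Gaag, The computational complexity of sensitivity analysis and parameter tuning, in: Proc. UAI, 2008.

[16] E. Petrank, The hardness of approximation: gap location, Computational Complexity 4 (1994).

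[17] R. Raz, A parallel repetition theorem, SIAM Journal on Computing 27 (1998).

[18] E. Santos Jr., H.T. Dinh, On automatic knowledge validation for Bayesian knowledge bases, Data & Knowledge Engineering 64 (2008).

[19] E. Santos Jr., E.S. Santos, A framework for building knowledge-bases under uncertainty, Journal of Experimental and Theoretical Artificial Intelligence 11 (1999).

[20] M. Valtorta, D.W. Loveland, On the complexity of belief network synthesis and refinement, International Journal of Approximate Reasoning 7 (1992).
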